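# A Short Proof of the Extended Gauss-Markov Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Segert's extended Gauss-Markov theorem identifies the linear estimator of least variance among those whose bias operator lies in a Schatten $p$-norm ball. We give a short, self-contained proof modelled on the textbook proof of the classical theorem. We write down the estimator, expand the variance of any competitor around it, and show that the cross term is non-negative. The only tools are the singular value decomposition, the scalar Hölder inequality and the intermediate value theorem. Besides the Nuclear, Ridge and Spectral formulas, the argument gives the optimal estimator for every other $p$.

## 1 Introduction

Linear regression is one of the few settings in which the trade-off between bias and variance can be worked out exactly. The starting point is the Gauss-Markov theorem, which says that least squares has the smallest variance among unbiased linear estimators. Its usual proof takes a few lines. One writes a competitor as least squares plus a perturbation, and notes that unbiasedness makes the cross term in the variance vanish.

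Regularized estimators are biased, so the classical theorem does not cover them. Segert (2024) extended it by allowing a bias operator of bounded Schatten norm. The Frobenius norm then selects Ridge regression, the Spectral norm selects scalar shrinkage, and the Nuclear norm selects an estimator that raises the small eigenvalues of the Gram matrix to a common floor. The proof looks quite different from the classical one. It passes to a penalized problem, reduces that to a vector problem using Ky Fan's inequality and Schur convexity, and then solves the vector problem norm by norm, in one case with the minimax theorem.

In this work we show that the classical argument already suffices. The cross term need not vanish, as long as it is non-negative, and its non-negativity is an instance of Hölder's inequality. The three estimators are the equality cases of that inequality for $p=1,2,\infty$. No reduction of the optimization problem is needed, and existence, uniqueness and the form of the optimum are established together.

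We first state the theorem and explain where its formulas come from, and then turn to related work and discussion. The complete proof is in Appendix A.1.

## 2 Theory

### 2.1 Setup and statement of the theorem

Let $Y=X\beta_0+\epsilon$, where $X\in\mathbb R^{N\times d}$ and the noise has mean zero and identity covariance. A linear estimator $\hat\beta=LY$ has bias $(LX-I)\beta_0$ and covariance $LL^T$.

We write $|\cdot|_p$ for the $\ell_p$ norm of a vector, and $\|M\|_p$ for the Schatten norm of a matrix, that is, the $\ell_p$ norm of its singular values. Throughout, $1\le p\le\infty$ and $1/p+1/q=1$, with $1/\infty=0$.

**Definition 1** (Segert, 2024). Given $C\ge0$, call $L\in\mathbb R^{d\times N}$ *feasible* if $\|LX-I\|_p\le C$. The *$p$-bias constrained estimator* $L_p(X)$ is the feasible matrix that minimizes $\operatorname{Tr}(LL^T)$.

If $C\ge\|I\|_p=d^{1/p}$, then $L=0$ is feasible and is the unique minimizer. In Segert's statement this is the case $\alpha=\infty$, $\hat G^{-1}=0$. It remains to treat $C<d^{1/p}$.

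For $x>0$ and $\alpha\ge0$, define

$$
f_\alpha(x)=\begin{cases}
\max(x,\alpha), & p=1,\\
\text{the solution } y\ge x \text{ of } \ y\,(1-x/y)^{p-1}=\alpha, & 1<p<\infty,\\
(1+\alpha)x, & p=\infty.
\end{cases}\tag{1}
$$

In the middle case, $y\mapsto y(1-x/y)^{p-1}$ is a continuous, strictly increasing map of $[x,\infty)$ onto $[0,\infty)$, and $\alpha\mapsto f_\alpha(x)$ is its inverse. So for every $p$, the value $f_\alpha(x)$ rises continuously from $x$ to $\infty$ as $\alpha$ runs over $[0,\infty)$. For $p=2$ the equation reads $y-x=\alpha$.

**Theorem 2** (Extended Gauss-Markov). *Suppose that $G=X^TX=U\operatorname{diag}(\sigma)U^T$ is invertible, with $U$ orthogonal, and let $0\le C<d^{1/p}$. Then $L_p(X)$ exists, is unique, and is given by*

$$
L_p(X)=\hat G^{-1}X^T,\qquad \hat G=U\operatorname{diag}\big(f_\alpha(\sigma_1),\dots,f_\alpha(\sigma_d)\big)U^T,
$$

*for a value $\alpha\ge0$ determined by $C$. In particular, $\hat G$ is symmetric, is simultaneously diagonalizable with $G$, and satisfies $\hat G\succeq G$. The three special cases are:*

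- *$p=1$ (Nuclear): $\hat G=U\operatorname{diag}(\max(\sigma,\alpha))U^T$;*
- *$p=2$ (Frobenius): $\hat G=G+\alpha I$;*
- *$p=\infty$ (Spectral): $\hat G=(1+\alpha)G$.*

This contains the whole of Segert's theorem. It adds the eigenvalues of $\hat G$ for $p\notin\{1,2,\infty\}$. See A.1 for the proof, where equation (2) gives the relation between $\alpha$ and $C$.

### 2.2 On the form of the optimal estimator

The formulas (1) can be found without solving an optimization problem. Take a candidate $L_*=AX^T$ with $A$ symmetric. For any $L$,

$$
\operatorname{Tr}(LL_*^T)=\operatorname{Tr}A-\operatorname{Tr}\big(A(I-LX)\big).
$$

Thus the inner product of $L$ with the candidate depends on $L$ only through its bias operator. By Hölder's inequality it is at least $\operatorname{Tr}A-C\|A\|_q$ for feasible $L$. If $L_*$ is feasible and attains this bound, the feasible set lies in a half-space whose nearest point to the origin is $L_*$, so $L_*$ is optimal.

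We therefore want $A$ and $I-AG$ to give equality in Hölder's inequality. Formula (1) imposes this condition one eigenvalue at a time.

## 3 Related Work

The closest work is Segert (2024), to whom the theorem and its Schatten norm formulation are due. We know of no other proof of the full statement, and we compare the two arguments in A.2. Minimizing variance under a constraint on the bias gradient has an earlier history in signal processing (Fessler & Hero, 1993). In particular, Eldar (2004) obtained Tikhonov regularization and scalar shrinkage from Frobenius and Spectral constraints in the linear Gaussian model. These correspond to $p=2$ and $p=\infty$.

A second line of work concerns matrix problems with unitarily invariant norms. Yu & Schuurmans (2011, Theorem 4) show that a broad class of such problems have solutions that are diagonal in suitable singular bases. Their result could replace the reduction in Segert's proof, but it leaves the vector problem to be solved. Our strategy of verifying an explicit candidate is standard in convex optimization. A well-known matrix example is the treatment of singular value thresholding by Cai, Candès & Shen (2010, Theorem 2.1), which uses the subdifferential of the Nuclear norm.

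The ingredients of our proof are classical. The expansion of the variance comes from the textbook Gauss-Markov proof, and the sign condition on the cross term is the usual test for the nearest point of a convex set. Lemma 3 is a case of the tracial Hölder inequality, which goes back to von Neumann (1937). We prove it with doubly stochastic weights, a device familiar from Mirsky (1975). The same weighted Hölder computation appears for Hermitian matrices in Park (2015). Our contribution is the observation that $\hat G^{-1}$ itself certifies optimality through this inequality, for every $p$.

## 4 Discussion

We have shown that the extended Gauss-Markov theorem has essentially the same proof as the classical one, with Hölder's inequality in place of orthogonality. The proof also gives a stability bound: by (4), a feasible estimator whose total variance is within $\delta$ of the minimum lies within Frobenius distance $\sqrt\delta$ of $L_p(X)$.

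Segert points out that the statement at $C=0$ recovers only the trace version of the classical theorem. The present proof recovers the matrix version as well. When $C=0$, every feasible $L=G^{-1}X^T+D$ has $DX=0$. The cross term then vanishes before any trace is taken, and $LL^T=G^{-1}+DD^T\succeq G^{-1}$.

## A Appendix

### A.1 Proof of the main theorem

We begin by proving the one matrix inequality that we use.

**Lemma 3.** *Let $A=U\operatorname{diag}(a)U^T$, with $U$ orthogonal and all $a_i\ge0$. Then $\operatorname{Tr}(AM)\le|a|_q\|M\|_p$ for every $M\in\mathbb R^{d\times d}$.*

*Proof.* Let $u_i$ be the columns of $U$, and let $M=\sum_{j=1}^d s_jv_jw_j^T$ be a singular value decomposition. Put $P_{ij}=\frac12\big(\langle u_i,v_j\rangle^2+\langle u_i,w_j\rangle^2\big)$. Since $(u_i)$, $(v_j)$ and $(w_j)$ are orthonormal bases, each row and each column of $P$ sums to $1$. Hence

$$
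\operatorname{Tr}(AM)=\sum_{i,j}a_is_j\langle u_i,v_j\rangle\langle u_i,w_j\rangle\le\sum_{i,j}P_{ij}\,a_is_j\le|a|_q\,|s|_p .
$$

The last step is the scalar Hölder inequality with weights $P_{ij}$, using $\sum_{i,j}P_{ij}a_i^q=|a|_q^q$ and $\sum_{i,j}P_{ij}s_j^p=|s|_p^p$. For $p=1$ or $p=\infty$, simply bound $a_i$ or $s_j$, respectively, by its maximum. ∎

*Proof of Theorem 2.*

**The candidate.** Put

$$
a_i=\frac1{f_\alpha(\sigma_i)},\qquad b_i=1-\sigma_ia_i .
$$

As $\alpha$ runs over $[0,\infty)$, each $b_i$ rises continuously from $0$ and tends to $1$. Since $0\le C<d^{1/p}$, we may fix the least $\alpha\ge0$ such that

$$
|b|_p=C.\tag{2}
$$

The vectors $a$ and $b$ give equality in Hölder's inequality:

$$
\langle a,b\rangle=|a|_q\,|b|_p.\tag{3}
$$

Indeed, by (1):

- If $p=1$, then $b_i>0$ only when $a_i=1/\alpha=|a|_\infty$.
- If $1<p<\infty$, then $b_i^{p-1}=\alpha a_i$. Thus $b_i=(\alpha a_i)^{q-1}$, and both sides equal $\alpha^{q-1}\sum_ia_i^q$.
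- If $p=\infty$, then all the $b_i$ are equal.

Let $A=U\operatorname{diag}(a)U^T=\hat G^{-1}$ and $L_*=AX^T$. Then $I-L_*X=U\operatorname{diag}(b)U^T$, so $L_*$ is feasible by (2).

**The cross term.** Let $L=L_*+D$ be any feasible matrix. Since $DX=(I-L_*X)-(I-LX)$, we have

$$
\operatorname{Tr}(DL_*^T)=\operatorname{Tr}(ADX)=\langle a,b\rangle-\operatorname{Tr}\big(A(I-LX)\big)\ \ge\ C|a|_q-C|a|_q=0,
$$

by (2), (3) and Lemma 3. Expanding $\operatorname{Tr}(LL^T)$ now gives

$$
\operatorname{Tr}(LL^T)\ \ge\ \operatorname{Tr}(L_*L_*^T)+\|L-L_*\|_2^2.\tag{4}
$$

So $L_*$ is the unique minimizer. The stated properties of $\hat G$ and the three special cases are read off from (1), since $f_\alpha(x)\ge x$. ∎

### A.2 Further comparison with Segert's proof

The table lists the steps of the original argument and their counterparts above.

| Step in Segert (2024) | Counterpart here |
|---|---|
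| Existence and uniqueness, by closedness and strict convexity | Contained in (4) |
| Reduction to matrices $QX^T$, by a block decomposition | Not needed |
| Passage to a penalized problem, by a Lagrange multiplier | Not needed; $\alpha$ is fixed by (2) |
| Norm bound for the diagonal part, citing Ky Fan's inequality and Schur convexity | Lemma 3, proved directly |
| Proof that the minimizer is diagonal in the eigenbasis of $G$ | Not needed |
| Two reflection arguments for $\hat G\succeq G$ | $f_\alpha(x)\ge x$ |
| $p=1$: soft thresholding | One line in the check of (3) |
| $p=2$: a calculus computation, omitted there | One line, covering all $1<p<\infty$ |
| $p=\infty$: truncation, the minimax theorem, a second multiplier and soft thresholding | One line in the check of (3) |
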